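# Refinement Orders And Abstraction Pathologies In Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Refining a bounded-parameter abstraction of a Markov Decision Process (MDP) can make its value bounds worse, and there are abstractions for which every single split does so. We ask whether this can be avoided by performing the splits in a better order. For finite discounted MDPs, and for either one of the two bounds, it always can: every abstraction is reachable from the one-block abstraction by splits that never worsen that bound in any state. For the gap between the bounds, measured in a fixed state, on average or in the maximum norm, some order keeps the gap within twice each of its earlier values. The factor 2 is optimal, already with six blocks and two actions. Both bounds can be kept monotone together if the target has at most five blocks. This can fail with six blocks, and it can fail when the target is the original MDP. Our orders are computed backwards from the target.

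**Keywords:** Abstraction refinement, Markov Decision Processes, Probability intervals.

## 1 Introduction

A common way to obtain a heuristic is to start with all states in one block and to split blocks one at a time. In classical planning the heuristic can only improve during this process, whatever the order of the splits. Tagorti et al. (2013) showed that MDPs behave differently. They considered the bounded-parameter abstraction of Givan et al. (2000), which yields an upper and a lower bound on the value function, and found an abstraction all of whose direct refinements have worse bounds.

Their example shows that refinement can run into a dead end. It does not tell us whether the abstractions behind the dead end can be reached by another route. *Given a target abstraction, can its splits be ordered so that the pathology never occurs?* If not, any procedure that rejects harmful splits is cut off from some abstractions, however well it searches.

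The analysis of Tagorti et al. gives little reason for hope. Their sufficient condition for a split to be harmless is an inclusion between sets of compatible MDPs, which stochastic transitions easily violate. But the bounds depend only on certain extreme transition distributions. We show that these remain admissible when one of the two highest-valued blocks is merged with one of the two lowest-valued blocks. Such a merge cannot improve the bound. Repeating it, and reading the result backwards, gives a harmless route to any target. This settles the question for one bound, which is what an admissible heuristic requires.

The two bounds may rank the blocks differently, and so call for different merges. We determine the price of this conflict. With at most five blocks there is none. In general, the splits can be ordered so that the gap never exceeds twice any earlier value. From six blocks on, the factor 2 cannot be lowered. Nothing similar holds when probabilities are averaged: there, every order may increase the error by an arbitrarily large factor.

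Section 2 fixes the notation. Section 3 treats averaging, and Section 4 contains the main results.

## 2 MDPs, Abstractions and Schedules

An MDP has a finite state set $S$, a finite action set $A$, rewards $R(s,a)$, transition probabilities $p(s,a,s')$ and a discount rate $\gamma\in[0,1)$. Its optimal value function is $V^*$. For $X\subseteq S$ we write $p(s,a,X)=\sum_{s'\in X}p(s,a,s')$.

An *abstraction* is a partition of $S$ into *blocks*. A function on blocks is also regarded as a function on states, and inequalities between functions are meant in every state. A *split*, or direct refinement, divides one block into two. A *merge* is the inverse operation.

**Definition 1.** *A* schedule *for an abstraction $\beta$ with $k$ blocks is a sequence $\alpha_1,\dots,\alpha_k$ with $\alpha_1=\{S\}$ and $\alpha_k=\beta$, in which each $\alpha_{i+1}$ results from $\alpha_i$ by a split.*

## 3 Average MDPs

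The average MDP of $\alpha$ gives each block the mean reward and the mean block-transition probabilities of its states. Let $V_\alpha$ be its optimal value. Following Tagorti et al., we measure the error by
$$E_\alpha=\frac1{|S|}\sum_s|V_\alpha(s)-V^*(s)|.$$
Here the choice of schedule cannot help.

**Proposition 1.** *For every $K$ there is an MDP with three states and one action in which $E_\alpha>K E_{\{S\}}$ for every abstraction $\alpha$ with two blocks.*

*Proof.* Let the rewards be $(2,-3,1)$, and let every state move according to $\mu=(1,2,4)/7$. The reward has mean zero both under $\mu$ and under the uniform distribution. Hence $V^*=R$, $V_{\{S\}}=0$ and $E_{\{S\}}=2$.

If $R_\alpha$ is the averaged reward, then $V_\alpha=R_\alpha+\frac{\gamma}{1-\gamma}\,\mu\cdot R_\alpha$. For the three abstractions with two blocks, $\mu\cdot R_\alpha$ equals $5/14$, $3/14$ and $-4/7$. Since $R_\alpha-V^*$ has uniform mean zero, $E_\alpha\ge \frac{3\gamma}{14(1-\gamma)}$. Take $\gamma$ close to 1. □

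## 4 Bounded-parameter MDPs

For a block $B$ and an action $a$, let $R^+(B,a)$ and $R^-(B,a)$ be the maximum and the minimum of $R(s,a)$ over $s\in B$. For $X\subseteq S$ put
$$\ell(X)=\min_{s\in B}p(s,a,X),\qquad u(X)=\max_{s\in B}p(s,a,X).$$
A distribution $q$ on the blocks of $\alpha$ is *admissible*, written $q\in Q_\alpha(B,a)$, if $\ell(C)\le q(C)\le u(C)$ for every block $C$. The bounds $V^+_\alpha$ and $V^-_\alpha$ are the fixed points of
$$T^+_\alpha W(B)=\max_a\Big(R^+(B,a)+\gamma\max_{q\in Q_\alpha(B,a)}q\cdot W\Big),$$
$$T^-_\alpha W(B)=\max_a\Big(R^-(B,a)+\gamma\min_{q\in Q_\alpha(B,a)}q\cdot W\Big).$$
They satisfy $V^-_\alpha\le V^*\le V^+_\alpha$ (Dean et al., 1997; see Theorem 1 of Tagorti et al., 2013). The *gap* is $G_\alpha=V^+_\alpha-V^-_\alpha$.

We use three standard facts. First, both operators are monotone contractions. So $T^\pm_\alpha W\ge W$ implies $V^\pm_\alpha\ge W$, and likewise with the inequalities reversed.

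Second, $\ell$ and $u$ obey the usual rules for lower and upper probabilities (Walley, 1991), which are immediate from their definition. For disjoint $X,Y$,
$$\ell(X)+\ell(Y)\le \ell(X\cup Y)\le u(X)+\ell(Y)\le u(X\cup Y)\le u(X)+u(Y),\tag{1}$$
and $\ell(X)=1-u(S\setminus X)$.

Third, list the blocks as $C_1,\dots,C_k$ in non-increasing order of $W$. Then $q\cdot W$ is maximized by the *greedy* distribution, which starts from the lower bounds and hands out the remaining mass in list order (Givan et al., 2000). For some index $j$, it has $q(C_i)=u(C_i)$ for $i<j$ and $q(C_i)=\ell(C_i)$ for $i>j$. In particular, the largest admissible mass on a family $\mathcal U$ of blocks is
$$\min\Big(\sum_{C\in\mathcal U}u(C),\ 1-\sum_{C\notin\mathcal U}\ell(C)\Big).\tag{2}$$

### 4.1 Schedules for one bound

The pathology arises because an admissible $q$ need not respect the interval of a union $X\cup Y$ of two blocks. Merging $X$ and $Y$ imposes that interval, and may thereby tighten the bounds. We identify pairs for which the new constraint has no such effect.

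**Definition 2.** *Let $W$ be a function on the blocks of $\beta$. Two blocks form an* outer pair *for $W$ if, in some non-increasing list $C_1,\dots,C_k$, they are $C_i$ and $C_j$ with $i<j$, $i\le2$ and $j\ge k-1$.*

For $k=2$ and $k=3$ every pair is outer. For $k\ge4$ each list gives four outer pairs. Reversing the list shows that $W$ and $-W$ have the same outer pairs.

**Lemma 1.** *Let $\alpha$ result from $\beta$ by merging an outer pair $X,Y$ for $W$. Let $B$ be a block of $\beta$, contained in the block $B'$ of $\alpha$, and let $a$ be an action. Then some maximizer $q$ of $q\cdot W$ over $Q_\beta(B,a)$ becomes an element of $Q_\alpha(B',a)$ when $q(X)$ and $q(Y)$ are added together. The same holds for some minimizer.*

*Proof.* Take a list as in Definition 2, with $X$ before $Y$, and let $q$ be its greedy distribution. The intervals of $B'$ contain those of $B$. It therefore suffices to prove, for the functions $\ell,u$ of $(B,a)$, that
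$$\ell(X\cup Y)\le q(X)+q(Y)\le u(X\cup Y).$$

Consider the right inequality. If $q(Y)=\ell(Y)$, it follows from $q(X)\le u(X)$ and (1). Otherwise all blocks before $Y$ are at their upper bounds. Let $E$ be the union of these blocks, except $X$. Let $D$ be the block after $Y$, or the empty set if $Y$ is last. By (1),
$$1-q(X)-q(Y)\ \ge\ u(E)+\ell(D)\ \ge\ \ell(E\cup D)\ =\ 1-u(X\cup Y).$$

Consider the left inequality. If $q(X)=u(X)$, it follows from $q(Y)\ge\ell(Y)$ and (1). Otherwise all blocks after $X$ are at their lower bounds. Now let $E$ be the union of these blocks, except $Y$, and let $D$ be the block before $X$, or the empty set. Then
$$1-q(X)-q(Y)\ \le\ u(D)+\ell(E)\ \le\ u(D\cup E)\ =\ 1-\ell(X\cup Y).$$

For the minimizer, apply this to $-W$. □

**Proposition 2.** *Let $\alpha$ result from $\beta$ by merging $X$ and $Y$. If the pair is outer for $V^+_\beta$, then $V^+_\alpha\ge V^+_\beta$. If it is outer for $V^-_\beta$, then $V^-_\alpha\le V^-_\beta$.*

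*Proof.* For the first claim, let $W(B')$ be the maximum of $V^+_\beta$ on the block $B'$ of $\alpha$. Fix $B'$ and a block $B\subseteq B'$ of $\beta$ attaining this maximum. Let $a$ be optimal at $B$. Let $q$ be the maximizer that Lemma 1 gives for $V_\beta^+$, and let $q'\in Q_\alpha(B',a)$ be its image. Then
$$T^+_\alpha W(B')\ge R^+(B',a)+\gamma\, q'\cdot W\ge R^+(B,a)+\gamma\, q\cdot V^+_\beta=W(B').$$
Hence $V^+_\alpha\ge W\ge V^+_\beta$.

For the second claim, let $W(B')$ be the minimum of $V^-_\beta$ on $B'$, attained on $B$. For every action $a$, the minimizer $q$ from Lemma 1 and its image $q'$ satisfy
$$R^-(B',a)+\gamma\, q'\cdot W\le R^-(B,a)+\gamma\, q\cdot V^-_\beta\le V^-_\beta(B)=W(B').$$
Thus $T^-_\alpha W\le W$, and $V^-_\alpha\le W\le V^-_\beta$. □

**Theorem 1.** *In every MDP, every abstraction $\beta$ has a schedule with*
$$V^+_{\alpha_1}\ge V^+_{\alpha_2}\ge\dots\ge V^+_{\alpha_k}.$$
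*It also has a schedule, possibly a different one, with $V^-_{\alpha_1}\le\dots\le V^-_{\alpha_k}$.*

*Proof.* Put $\alpha_k=\beta$. For $i=k,\dots,2$, obtain $\alpha_{i-1}$ by merging an outer pair for the chosen bound of $\alpha_i$. Apply Proposition 2. □

So a search that starts from $\{S\}$, and discards every split that worsens the chosen bound in some state, can still reach every abstraction. Given $\beta$, the construction solves fewer than $k$ abstract models, each with at most $k$ states.

In practice one often separates the goal states from the outset. The choice among outer pairs leaves room for this.

**Corollary 1.** *In Theorem 1 we may impose either of the following conditions.*

1. *$\alpha_2=\{K,S\setminus K\}$, where $K\ne S$ is any given block of $\beta$.*
2. *$\alpha_3=\{K,K',S\setminus(K\cup K')\}$, provided $k\ge3$ and $K,K'$ are distinct blocks of $\beta$ that no action can leave, with all rewards equal to $\max R$ on $K$ and to $\min R$ on $K'$.*

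*Proof.* With at least four blocks, the first and last blocks of a list form an outer pair, and so do the second and second-to-last. These pairs are disjoint, so one of them avoids $K$. With three blocks, the pair avoiding $K$ is outer. This gives the first condition.

For the second, both bounds always equal $\max R/(1-\gamma)$ on $K$ and $\min R/(1-\gamma)$ on $K'$. We can therefore list $K$ first and $K'$ last, and merge the second block with the second-to-last. □

The counterexample of Tagorti et al. falls just outside this pattern. It starts with two separate goal states, and these occupy the last two places of the list. After a further split, the two new blocks are first and second among four, which is not an outer pair.

### 4.2 Schedules for both bounds

Call a schedule *nested* if it satisfies both chains of inequalities in Theorem 1. Call a seminorm on functions on $S$ *monotone* if $0\le f\le g$ implies $\|f\|\le\|g\|$. Examples are $|f(s_0)|$ for a fixed state $s_0$, the mean of $|f|$, and the maximum of $|f|$.

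**Theorem 2.** *Let $\beta$ be an abstraction of any MDP.*

1. *If $\beta$ has at most five blocks, it has a nested schedule.*
2. *For every monotone seminorm, $\beta$ has a schedule with $\|G_{\alpha_j}\|\le2\|G_{\alpha_i}\|$ for all $i<j$.*

*Proof.* For part 1, by Proposition 2 it suffices to show that any two lists of the same $k$ blocks, $2\le k\le5$, have a common outer pair. This is clear for $k\le3$. For $k\in\{4,5\}$, the first two and last two places of a list omit at most one block. So we can pick three blocks that are omitted in neither list. Each list has two of them at one end and the third at the other end. Each list thus makes two of their three pairs outer, and some pair is outer for both.

For part 2, put
$$e(\alpha)=\max\big(\|V^+_\alpha-V^*\|,\ \|V^*-V^-_\alpha\|\big).$$
Then $e(\alpha)\le\|G_\alpha\|\le2e(\alpha)$. Build the schedule backwards, always merging an outer pair for a bound that attains the current maximum. By Proposition 2 no such merge decreases $e$. For $i<j$ we get $\|G_{\alpha_j}\|\le2e(\alpha_j)\le2e(\alpha_i)\le2\|G_{\alpha_i}\|$. □

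The factor 2 does not accumulate along the schedule. Nor is it necessary to know $V^*$, since any function lying between the bounds of $\beta$ and of all its coarsenings will do. One such function is the value of the $k$-state MDP in which each block of $\beta$ behaves like one chosen member. Indeed, each coarsening of $\beta$ is also an abstraction of that MDP, with intervals contained in the original ones.

We next show that the numbers five and 2 are both optimal.

#### 4.2.1 Targets with six blocks

In this subsection $\gamma$ tends to 1. We write $f\lesssim g$ if $\limsup_{\gamma\to1}(1-\gamma)f(s)\le g$ in every state, and define $f\gtrsim g$ similarly. Let $\bar T^\pm_\alpha$ be the operators with $\gamma$ replaced by 1.

**Lemma 2.** *Let $h$ be a function on blocks and $g$ a number. If $\bar T^\pm_\alpha h\le h+g$, then $V^\pm_\alpha\lesssim g$. If $\bar T^\pm_\alpha h\ge h+g$, then $V^\pm_\alpha\gtrsim g$.*

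*Proof.* In the first case, add a constant to $h$ so that $h\ge0$. Then $W=h+g/(1-\gamma)$ satisfies $T^\pm_\alpha W\le W$. In the second case, arrange that $h\le 0$ and reverse the inequalities. □

We call $R^\pm(B,a)+q\cdot h-h(B)$ the *drift* of $(a,q)$ at $B$. To find $h$ we sometimes use a standard device for monotone maps (see Gaubert & Gunawardena, 2004). Let $U$ be $\bar T^+_\alpha$ restricted to one action, so that $U^30$ is the largest expected sum of $R^+$ over the times $0,1,2$. By monotonicity,
$$U^30\le3g\quad\Longrightarrow\quad Uh\le h+g\ \text{ for }\ h=\min(0,\ U0-g,\ U^20-2g).\tag{3}$$

Both of our examples use an abstraction $\beta$ with blocks $P_1,P_2,N_1,N_2,Z_1,Z_2$. Only transition probabilities into whole blocks matter, so we specify only these.

Each block has twelve states, labelled $(X,e)$ with $X$ a block and $e\in\{0,1\}$. For $\theta\in\{\frac14,\frac12\}$, a *$\theta$-move* takes the state labelled $(X,e)$ to $X$ with probability $e\theta$, and to each other block with probability $(1-e\theta)/5$. Over the twelve labels, the probability interval is
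$$[0,\theta]\ \text{ for one block},\qquad \Big[\tfrac15,\tfrac{1+4\theta}5\Big]\ \text{ for a union of two blocks}.$$

Fix $\eta\in(0,1]$ and define an action $a$ as follows. States of $P_1$ make a $\frac12$-move. All other states go to $P_1$ with probability $1-\eta$, and make a $\frac14$-move with probability $\eta$. This action has three properties.

* **(A)** Under $\beta$, it is admissible at $P_1$ to put $\frac12$ on each of $P_1,P_2$. At the other blocks, it is admissible to put $1-\eta$ on $P_1$ and a further $\eta/4$ on each of $P_1,P_2,N_1,N_2$.
* **(B)** Suppose two of $N_1,N_2,Z_1,Z_2$ are merged. Every admissible distribution at $P_1$ gives the merged block at least $\frac15$. From any block, the merged block is therefore visited at time 1 or 2 with probability at least $(1-\eta)/5$, whatever admissible distributions are used.
* **(C)** Suppose two of $P_1,P_2,N_1,N_2$ are merged. From any block, $Z_1\cup Z_2$ is visited at time 1 or 2 with probability at least $\eta^2/25$, whatever admissible distributions are used.

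Properties (A) and (B) are read off the intervals. For (C), consider a block that does not contain $P_1$. Its upper bounds outside $Z_1\cup Z_2$ sum to $1-\eta+\eta(\frac25+\frac14+\frac14)=1-\eta/10$. The block containing $P_1$ returns to itself with probability at most $\max(\frac35,1-\frac{3\eta}5)\le1-\frac{2\eta}5$. Since $\frac{2\eta}5\cdot\frac{\eta}{10}=\frac{\eta^2}{25}$, (C) follows.

**Proposition 3.** *For every $\varepsilon>0$ there are an MDP with two actions and an abstraction $\beta$ with six blocks such that $G_\beta>(2-\varepsilon)G_\alpha$ in every state, for every $\alpha$ obtained from $\beta$ by a merge.*

*Proof.* Let $\eta\le\frac14$, $L=75/\eta^2$ and $\delta=\eta/(2L)$. Let $c$ be $0$ on the $P$-blocks, $20$ on the $N$-blocks and $L$ on the $Z$-blocks. Under action $a$, one state in each block has reward $-1-\delta^{-2}$, and the others have the larger reward $1-c$.

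Add a second action $b$. In an $N$-block it has reward $-1$, stays in the block with probability $1-\delta$, and otherwise makes a $\frac12$-move. In the other blocks it has reward $0$, stays with probability $1-\delta^2$, and otherwise goes to $N_1$.

*The abstraction $\beta$.* For the upper bound take $h=-c$. The distributions in (A) have drift $1-q\cdot c\ge1-10\eta$. So $V^+_\beta\gtrsim1-10\eta$.

For the lower bound take $h=0$ on the $N$-blocks and $h=\delta^{-2}$ elsewhere. Every drift of $a$ is at most $-1$. Under $b$, at an $N$-block it is admissible to stay within $N_1\cup N_2$, with drift $-1$. At the other blocks the drift of $b$ is also $-1$. So $V^-_\beta\lesssim-1$, and
$$G_\beta\gtrsim2-10\eta.$$

*Merging a $P$-block with a $Z$-block.* All rewards are at most 1, so $V^+_\alpha\lesssim1$. For the lower bound take $h=-5/\delta$ on the $N$-blocks and $h=0$ elsewhere, and use action $b$. At an $N$-block, the merged block now receives probability at least $\delta/5$, so every drift is at least $0$. Elsewhere the drift is $-5\delta$. Hence $V^-_\alpha\gtrsim-5\delta\ge-\eta$.

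*The other eleven merges.* Here (B) or (C) applies. Under action $a$, the expected sum of $1-R^+$ over three steps is at least $20(1-\eta)/5\ge3$ in case (B), and at least $L\eta^2/25=3$ in case (C). Thus $U^30\le0$. By (3) there is a function $h$ with values in $[-2L,0]$ for which every drift of $a$ is at most $0$.

Action $b$ has non-positive rewards and leaves the current block with probability at most $\delta$. Its drifts are therefore at most $2L\delta=\eta$. So $V^+_\alpha\lesssim\eta$. Action $b$ also guarantees $V^-_\alpha\gtrsim-1$.

In all fifteen cases $G_\alpha\lesssim1+\eta$. Take $\eta$ small, and then $\gamma$ close to 1. □

The last split of every schedule for this $\beta$ nearly doubles the gap in all states. Moreover, eleven of the fifteen merges strictly improve the upper bound. So the four merges guaranteed by Proposition 2 may be the only ones that do not.

Action choice is not needed to make the gap increase.

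**Proposition 4.** *There are an MDP with one action and an abstraction $\beta$ with six blocks such that $G_\beta>G_\alpha$ in every state, for every $\alpha$ obtained from $\beta$ by a merge.*

*Proof.* Use only the transitions of action $a$, with $\eta=1$, and let $\kappa=1/100$. The reward is $1$ on the $N$-blocks and $-1$ on the $Z$-blocks. In each $P$-block, half of the states have reward $1+\kappa$ and half have reward $-1-\kappa$. Exchanging $N$ with $Z$ and negating the rewards preserves all intervals and exchanges $V^+$ with $-V^-$.

For the upper bound, consider $h=R^++t\,\mathbf 1_{P_1}$. The drift at $B$ is $q\cdot R^++t\,(q(P_1)-\mathbf 1_{P_1}(B))$.

Under $\beta$, the distributions in (A) have drift $1+\kappa-t/2$ at $P_1$ and $1+\kappa/2+t/4$ elsewhere. For $t=2\kappa/3$ both equal $1+2\kappa/3$. By symmetry, $G_\beta\gtrsim2+4\kappa/3$.

Suppose an $N$-block is merged with a $Z$-block, and take $t=2\kappa/5$. By (B), every drift at $P_1$ is at most $1+4\kappa/5-t/2$. Elsewhere every drift is at most $1+\kappa/2+t/4$. Both numbers equal $1+3\kappa/5$. By symmetry, $G_\alpha\lesssim2+6\kappa/5$.

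Suppose two of $P_1,P_2,N_1,N_2$ are merged. By (C), $U^30\le3(1+\kappa)-2/25\le3(1-\kappa)$. So $V^+_\alpha\lesssim1-\kappa$ by (3). As $V^-_\alpha\gtrsim-1-\kappa$, we get $G_\alpha\lesssim2$. Merges among $P_1,P_2,Z_1,Z_2$ are symmetric.

This covers all merges. Take $\gamma$ close to 1. □

#### 4.2.2 The original MDP as the target

The partition into singletons is a special target. Its bounds are exact, so it is never worse than a coarsening, and one might hope that it always has a nested schedule. The following example shows otherwise. It uses many actions and a small discount rate.

**Proposition 5.** *There is an MDP in which the partition into singletons has no nested schedule.*

*Proof.* There are 14 *low* states, $m=214$ *high* states and $2n$ *middle* states, with $n$ large. Let $\lambda,\lambda'$ be the uniform distributions on two disjoint halves of the middle states. Let $\rho$ be $-1$ on low states and $0$ elsewhere.

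A set is *mixed* if it contains both a low and a non-low state. The *rank* of a partition is $|S|$ minus its number of blocks. At rank $t\ge1$, the non-singleton blocks contain between $t+1$ and $2t$ states in total.

Rewards have the form $R(s,a)=r(s,a)+\gamma c_a$. There are three types of actions.

* **Type I**, one for each high state $i$. Here $r(i,a)=2$, $r=-2$ elsewhere, and $c_a=0$. With probability $\frac12$ each, state $i$ stays put or follows $\lambda$. With probability $\frac12$ each, any other state goes to a uniformly chosen high state or follows $\lambda'$.
* **Type II**, one for each unmixed set $D$ of two or three states and each pair of injections, $x$ from $D$ to the non-low states and $w$ from $D$ to the low states, such that neither maps a two-element set onto itself. Here $r=\rho$ on $D$, $r=-2$ elsewhere, and $c_a=10$. A state $s\in D$ goes to $x(s)$ or $w(s)$ with probability $\frac12$ each. Other states stay put.
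* **Type III**, one for each pair $(\mu,\nu)$ of uniform distributions on disjoint sets of 14 states. Here $r=\rho$. Low states follow $\mu$ and the others follow $\nu$. The constant $c_a$ is given below.

Put $v^+(B)=\max_a\max_{s\in B}r(s,a)$ and $v^-(B)=\max_a\min_{s\in B}r(s,a)$. Then $v^+(B)=2$ if $B$ contains a high state, and $v^+(B)=0$ if it contains a middle state but no high one. Also $v^-(B)$ is $2$ for a high singleton, $-1$ if $B$ contains a low state, and $0$ otherwise.

For a type III action $a$, let $\Psi_a(\alpha)$ be the minimum of $q\cdot v^-$ over the distributions with $q(C)$ between $\mu(C)$ and $\nu(C)$ for every block $C$ of $\alpha$. These are the admissible distributions at any mixed block. Set
$$c_a=-\max\{\Psi_a(\alpha):\alpha\text{ has rank }2\}\ \le\ 1 .$$

As $\gamma\to0$ we have $V^\pm_\alpha=v^\pm+O(\gamma)$. Substituting this into the fixed-point equations gives
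$$V^\pm_\alpha(B)=v^\pm(B)+\gamma\Lambda^\pm_\alpha(B)+O(\gamma^2),$$
$$\Lambda^+_\alpha(B)=\max_a\big(c_a+\max_q q\cdot v^+\big),\qquad \Lambda^-_\alpha(B)=\max_a\big(c_a+\min_q q\cdot v^-\big).$$
Here $q$ ranges over $Q_\alpha(B,a)$, and $a$ ranges only over the actions attaining $v^+(B)$, respectively $v^-(B)$. Once $n$ is fixed there are finitely many partitions. We choose $\gamma>0$ so small that, between blocks of any two partitions with equal $v^\pm$, a strict inequality in $\Lambda^\pm$ carries over to $V^\pm$.

Suppose a nested schedule exists, and let $\pi_t$ be its member of rank $t$. Then $V^+_{\pi_t}$ is non-decreasing in $t$, and $V^-_{\pi_t}$ is non-increasing.

*Step 1: $\pi_2$ has a mixed block.* Suppose not. Let $F$ be the two-element block of $\pi_1$, and let $D$ be the block of $\pi_2$ containing it. Both are unmixed, and $v^-(F)=v^-(D)$.

For a type II action whose set contains $F$, the four states of $x(F)\cup w(F)$ lie in different blocks of $\pi_1$. All mass can therefore be put on blocks containing low states, and the action contributes $9$ to $\Lambda^-_{\pi_1}(F)$. Type III actions contribute at most $3$. So $\Lambda^-_{\pi_1}(F)\le9$.

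If $|D|=3$, let $f$ be a cyclic permutation of $D$. Otherwise let $f$ be a bijection from $D$ to the other two-element block of $\pi_2$. Use $f$ as $x$ or as $w$, according to its image, and give the other injection values outside $D$. Under the resulting type II action, the block $f(D)$ receives exactly half of the mass. As no block is mixed, half of the mass goes to blocks without low states. So $\Lambda^-_{\pi_2}(D)\ge9.5$. The lower bound thus increases on $F$, a contradiction.

*Step 2: no block of $\pi_{100}$ has three or more high states.* Let $\alpha$ have rank at most 100, and let $B$ be a non-singleton block with $\tau\ge1$ high states. The actions attaining $v^+(B)$ are those of type I with $i\in B$.

Apply (2) to the family $\mathcal U$ of blocks containing a high state. At most 200 states lie in non-singleton blocks, so
$$\sum_{C\in\mathcal U}u(C)=\frac12+\frac{m-\tau}{2m}+O(1/n),\qquad \sum_{C\notin\mathcal U}\ell(C)=O(1/n),$$
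with absolute constants. All other blocks that can receive mass have $v^+=0$. Hence $\Lambda^+_\alpha(B)=2-\tau/m+O(1/n)$. Fix $n$ so large that a larger $\tau$ always gives a smaller value.

The first merge creating a block with at least three high states enlarges a block with exactly two. If it occurred by rank 100, it would decrease the upper bound on that block, a contradiction.

*Step 3: some type III action has $c_a+\Psi_a(\pi_{100})>0$.* We claim that there are seven disjoint pairs of states, each pair inside a block of $\pi_{100}$, such that either

* (a) none of these blocks contains a low state, or
* (b) all fourteen states are middle states.

Otherwise there are at most $6+14=20$ non-singleton blocks. They contain at most 14 low states, at most 40 high states by Step 2, and at most $12+20$ middle states. This gives 86 states, whereas rank 100 requires at least 101.

Choose fourteen further states: the low states in case (a), and fourteen high singletons of $\pi_{100}$ in case (b). The latter exist since $m=214$. Let $\mu$ be uniform on one state of each pair together with seven of the further states. Let $\nu$ be uniform on the other fourteen chosen states, and let $a$ be the corresponding action.

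In $\pi_{100}$, the distributions $\mu$ and $\nu$ agree on each block containing one of the pairs, and give these blocks total mass $\frac12$. The remaining mass must go to the blocks of the further states. Thus $\Psi_a(\pi_{100})\ge-\frac12$ in case (a), and $\Psi_a(\pi_{100})\ge\frac12$ in case (b).

Now let $\alpha$ have rank 2. The supports are disjoint, so
$$\sum_C\min(\mu(C),\nu(C))\le\sum_C\frac{|C|-1}{14}=\frac17 .$$
Let $\mathcal U$ consist of the blocks meeting the low states in case (a), and of those meeting the fourteen middle states in case (b). Both $\mu$ and $\nu$ give $\mathcal U$ mass at least $\frac12$. So both terms of (2) are at least $\frac67$. It follows that $\Psi_a(\alpha)\le-\frac67+\frac27<-\frac12$ in case (a), and $\Psi_a(\alpha)\le\frac27<\frac12$ in case (b). This proves Step 3.

Finally, let $B$ be a mixed block of $\pi_2$, and let $B'\supseteq B$ be its block in $\pi_{100}$. Both have $v^-=-1$, attained exactly by the type III actions. The choice of $c_a$ gives $\Lambda^-_{\pi_2}(B)\le0$, while Step 3 gives $\Lambda^-_{\pi_{100}}(B')>0$. So the lower bound increases on $B$, a contradiction. □

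## 5 Related Work

The closest work is that of Tagorti et al. (2013), who found the pathology for both abstractions studied here. Waugh et al. (2009) had found a similar one in extensive games. The positive results of Tagorti et al. concern a given refinement, and assume determinism or an inclusion between sets of compatible MDPs. Theorem 1 needs neither assumption, and chooses the order of the splits instead.

Interval abstractions are also used in verification (Fecher et al., 2006; Katoen et al., 2012) and in control. There, Dutreix et al. (2020) note that a finer partition can give weaker guarantees. Gracia & Lahijanian (2026) show that interval abstractions built from reachable sets need not converge as the partition shrinks.

The usual remedy is to store more information, as in game-based abstraction (Kattenbelt et al., 2010) or in multi-interval and set-valued models (Gracia & Lahijanian, 2025). Our results leave the interval model unchanged. We know of no earlier guarantee of a monotone refinement order for it on arbitrary finite MDPs.

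The ingredients of Lemma 1 are classical. Greedy distributions and formula (2) appear in the theory of probability intervals (de Campos et al., 1994) and underlie interval value iteration (Givan et al., 2000). What we add is that the same four merges preserve the greedy distributions of all blocks and actions at once, together with the consequences for refinement.

## 6 Conclusions

For a single bound, no bounded-parameter abstraction is out of reach of harmless splits. For the gap, a loss may be unavoidable once the target has six blocks, but a suitable order limits it to a factor 2, and this is optimal.

Our schedules are constructed from a known target. They show that rejecting harmful splits loses no abstraction, but they do not tell a forward procedure how to stay clear of dead ends. Finding such a rule is the main practical question left open.

Two constants also remain to be determined. With a single action, the best factor in Theorem 2 lies in $(1,2]$ by Proposition 4. When the target is the original MDP, Proposition 5 excludes nested schedules, but we do not know whether the gap alone can always be made monotone.
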